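\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{stheorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries A Short Proof of Finite-Time Gathering for Agents with
Limited Visibility and Bearing-Only Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}

Finitely many agents in the plane sense only the directions to the agents
within a fixed range. An agent whose neighbors fit in a sector of angle less
than $\pi$ moves along the sum of the two extreme directions, and any other
agent stands still. Bellaiche and Bruckstein proved that the agents meet in
finite time if their initial visibility graph is connected. (A pair that starts
exactly at the limit of the range is treated as staying in view.) Their proof
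follows the perimeter of the changing convex hull. We show that the perimeter
is not needed: the inequality that keeps neighbors together also drives the
total length of the initial visibility edges to zero at a rate bounded from
below. This argument extends to a natural version of the rule in any dimension.
In the plane its time bound is weaker than the original one, so we also recover
the original bound, with the same constant, through a short proof of the
underlying inequality on the angles of a convex polygon.

\section{Introduction}

This paper concerns the gathering of identical, memoryless agents that move in
the plane in continuous time. An agent detects the agents within distance $V$,
its neighbors, and measures their directions but not their distances. Bellaiche
and Bruckstein \cite{BB} proposed a rule of motion for such agents. They proved
that, when the initial visibility graph is connected, initial neighbors never
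move apart and all agents reach a common point in finite time. Our purpose is
to give a simpler proof of this theorem.

Gathering under a hard limit on visibility goes back to Ando, Oasa, Suzuki and
Yamashita \cite{Ando}, whose agents measure distances and move in discrete
time. Gordon, Wagner and Bruckstein \cite{GWB} considered bearing-only sensing,
and let an agent travel at constant speed along the bisector of the sector
containing its neighbors. The rule of \cite{BB} keeps this direction and lets
the speed fall to zero as the sector opens to a half-plane. The proof in
\cite{BB} uses the perimeter of the convex hull as a Lyapunov function, and so
does the treatment of the bisector rule in the survey of Barel, Manor and
Bruckstein \cite[Section 4.1]{Survey}. Li, Markarian, Meyer auf der Heide and
Podlipyan \cite{Li} bounded the gathering time of all ``contracting''
strategies, in which the corners of the hull move inward at unit speed. Braun,
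Castenow and Meyer auf der Heide \cite{Braun} carried that analysis to three
dimensions by integrating the perimeters of planar projections.

A perimeter proof has two stages. One first differentiates the distance between
neighbors, to see that connectivity is preserved. One then differentiates the
sides of the hull, whose endpoints need not be neighbors, regroups the terms by
corners, estimates them, and accounts for corners that appear and disappear.
Our proof ends with the first stage. The estimate obtained there is strictly
negative at the sharpest corner of the hull, and by connectivity some initial
edge leaves that corner. So the total length of the initial edges, a sum with a
fixed set of terms, must reach zero. The only property of polygons used is that
their exterior angles add up to $2\pi$.

The ingredients have precedents. The closest is the work of Barel, Dag\`es,
Manor and Bruckstein \cite{BDMB}, who combine the sharpest corner with a sum of
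distances over all pairs, for a randomized rule with no upper limit on the
sensing range. Karimian and Tron \cite{KT} use the total edge length of a fixed
graph to prove finite-time consensus for the gradient flow of that length. The
cosine inequality in Fact~\ref{fact} below appears in \cite{BB}, where the
connectivity proof retains only the sign of the inner product. Our contribution
is the observation that keeping its size finishes the whole proof.

Sections \ref{sec:conn} and \ref{sec:gather} contain the complete argument.
Section~\ref{sec:rate}, which is not needed for it, recovers the explicit rate
of \cite{BB}. There the iterative averaging process and its convergence
analysis in \cite[Appendix 1]{BB} are replaced by at most two exchanges of
angles and Jensen's inequality.

\section{The gathering problem}

Let $P_1,\ldots,P_N\in\mathbb{R}^2$ be the positions of $N\ge2$ agents, and put
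$\Delta_{ij}=\|P_j-P_i\|$. Agents $i$ and $j$ are \emph{neighbors}, joined by
an edge of the \emph{visibility graph}, if $\Delta_{ij}\le V$. When
$0<\Delta_{ij}\le V$, the unit vector $u_{ij}=(P_j-P_i)/\Delta_{ij}$ is a
\emph{bearing} of agent $i$.

Suppose that agent $i$ has at least one bearing and that all its bearings fit
in a sector of angle less than $\pi$. We then write $\alpha_i$ for the angle of
the smallest such sector, and $u_i^+,u_i^-$ for the bearings along its sides
(they are equal if $\alpha_i=0$). In all other cases we put $\alpha_i=\pi$ and
$u_i^+=u_i^-=0$. For a constant $v_0>0$, the dynamics is
\begin{equation}\label{eq:dyn}
\dot P_i=v_0\,(u_i^++u_i^-),\qquad i=1,\ldots,N .
\end{equation}

A \emph{motion} is a Lipschitz path that satisfies \eqref{eq:dyn} at almost
every time $t\ge0$, and statements about derivatives are meant almost
everywhere. We assume nothing about the number of collisions or of changes in
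the visibility graph.

One tie must be broken. If a pair starts at distance exactly $V$, then
\eqref{eq:dyn} can have solutions in which the two act as if they had never
seen each other. Since the model calls them neighbors, we let such a pair go on
using $u_{ij}$ and $u_{ji}$ as bearings whenever $\Delta_{ij}>0$.
Theorem~\ref{thm:conn} shows that the pair stays within range, so
\eqref{eq:dyn} holds as written. The convention excludes no solution that keeps
its initial neighbors, as those of \cite{BB} do. Appendix~2 shows that some
convention is necessary, and that a motion exists from every initial
configuration.

\subsection{Neighbors never move apart}\label{sec:conn}

\begin{fact}\label{fact}
If the unit vectors $a,b$ bound a sector of angle $\theta<\pi$, then every unit
vector $w$ in the sector satisfies $\ip{w}{a+b}\ge1+\cos\theta$.
\end{fact}

\begin{proof}
The vector $a+b$ has length $2\cos(\theta/2)$ and makes an angle of at most
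$\theta/2$ with $w$. So $\ip{w}{a+b}\ge2\cos^2(\theta/2)=1+\cos\theta$.
\end{proof}

\begin{theorem}\label{thm:conn}
Let $i$ and $j$ be neighbors at $t=0$. In every motion $\Delta_{ij}$ is
non-increasing, and while it is positive,
\begin{equation}\label{eq:edge}
\dot\Delta_{ij}\le-v_0\,(1+\cos\alpha_i).
\end{equation}
\end{theorem}

\begin{proof}
Whenever $u_{ij}$ is a bearing, Fact~\ref{fact} gives
$\ip{u_{ij}}{\dot P_i}\ge v_0(1+\cos\alpha_i)\ge0$, both sides being zero if
$\alpha_i=\pi$. Likewise $\ip{u_{ji}}{\dot P_j}\ge0$. At such times
\eqref{eq:edge} follows from
\[
\dot\Delta_{ij}=-\ip{u_{ij}}{\dot P_i}-\ip{u_{ji}}{\dot P_j}.
\]
Thus $\Delta_{ij}$ cannot rise through any interval of values in $(0,V)$, nor
through any interval of positive values if it started at $V$. Hence it never
increases, and $u_{ij}$ is a bearing for as long as $\Delta_{ij}>0$.
\end{proof}

\subsection{Gathering in finite time}\label{sec:gather}

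Assume that the initial visibility graph is connected. Let $E$ be the edge set
of a spanning tree of that graph, fixed once and for all, and put
\[
S(t)=\sum_{\{i,j\}\in E}\Delta_{ij}(t).
\]
Then $S(0)\le(N-1)V$, and $S(t)=0$ exactly when all agents coincide.

\begin{theorem}\label{thm:gather}
In every motion with a connected initial visibility graph, all agents are at
one point from time
\[
T=\frac{S(0)}{v_0\,\bigl(1-\cos(2\pi/N)\bigr)}
\]
onward.
\end{theorem}

\begin{proof}
Consider a time at which $S>0$. The convex hull of the agents has at most $N$
corners, a segment having two corners of angle $0$. Its exterior angles add up
to $2\pi$, so some corner $Q$ has interior angle at most $\pi-2\pi/N$.

Some agents are at $Q$ and some are not, so the tree has an edge $\{i,j\}$ with
$P_i=Q\ne P_j$. By Theorem~\ref{thm:conn}, agent $i$ still sees $j$. All its
bearings point into the hull, so $\alpha_i\le\pi-2\pi/N$. Applying
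\eqref{eq:edge} to this edge, and recalling that no other edge of $E$ grows, we
get
\[
\dot S\le-v_0\,\bigl(1-\cos(2\pi/N)\bigr).
\]
Therefore $S$ reaches zero by time $T$, and it stays zero since it is
non-increasing.
\end{proof}

This completes the proof of the gathering theorem of \cite{BB}.

\subsection{The rate of decrease of the perimeter}\label{sec:rate}

For the worst initial configurations, the bound $T$ has order $N^3V/v_0$. The
discussion following the theorem in \cite{BB} gives a bound of order
$N^2V/v_0$, which we now recover exactly. For $n\ge2$ put
\[
M_n=\max\Bigl\{\,n\cos\frac{2\pi}{n},\ (n-1)\cos\frac{\pi}{n-1}-1\Bigr\},
\qquad \mu(n)=2v_0\,(n-M_n)>0 .
\]
This is the function $\mu$ of \cite{BB}. The following lemma is their
inequality for convex polygons, written for exterior angles. It is proved in
Appendix~1.

\begin{lemma}\label{lem:cos}
If $x_1,\ldots,x_n\in[0,\pi]$ add up to $2\pi$, then $\sum_k\cos x_k\le M_n$.
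\end{lemma}

Let $L(t)$ be the perimeter of the convex hull of the agents, a segment
counting twice its length, and let $K(t)$ be the number of its corners.

\begin{theorem}\label{thm:rate}
In every motion with a connected initial visibility graph, $-\dot L\ge\mu(n)$
for every $n\ge K(t)$, at almost every time $t$ with $L(t)>0$. In particular,
the agents have gathered by time $L(0)/\mu(N)$.
\end{theorem}

\begin{proof}
The computation is that of \cite{BB}, with a comparison added to deal with
changes of the hull. Recall that the perimeter of convex sets is monotone under
inclusion, and grows by $2\pi\varepsilon$ on passing to the
$\varepsilon$-neighborhood. Hence $L$ is Lipschitz.

Fix $t>0$ at which $L$ is positive and differentiable and \eqref{eq:dyn} holds.
As in the previous proof, each corner holds an agent that has a bearing. Choose
one at each corner, and number them $1,\ldots,K$ in cyclic order. At times $s$
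near $t$ they still form a convex polygon (a segment if $K=2$) inside the hull.
Its perimeter satisfies $\tilde L(s)\le L(s)$, with equality at $s=t$. So $L$
and $\tilde L$ have the same derivative at $t$.

Let $a_k,b_k$ be the unit vectors along the two sides leaving corner $k$, and
let $x_k$ be the exterior angle there. Both $u_k^+$ and $u_k^-$ lie in the
sector of angle $\pi-x_k$ bounded by $a_k$ and $b_k$. By Fact~\ref{fact},
\[
-\dot L=v_0\sum_{k=1}^K\ip{u_k^++u_k^-}{a_k+b_k}
\ \ge\ 2v_0\sum_{k=1}^K(1-\cos x_k).
\]
Appending $n-K$ zeros to the list of the $x_k$ does not change the last sum,
and Lemma~\ref{lem:cos} then gives $-\dot L\ge\mu(n)$.
\end{proof}

\section{Generalizations}

As in \cite{BB}, the constant $v_0$ may be replaced by gains $f_i\ge0$ that
depend on what each agent sees. Theorem~\ref{thm:conn} holds with $f_i$ in
place of $v_0$. If $f_i\ge\epsilon>0$ whenever $\alpha_i<\pi$, then
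Theorems~\ref{thm:gather} and \ref{thm:rate} hold with $\epsilon$ in place of
$v_0$. The proofs are unchanged. This includes the unit-speed rule of
\cite{GWB}, for which $f_i=1/\|u_i^++u_i^-\|\ge1/2$. These statements apply to
every motion of the modified dynamics; we do not claim that motions exist for
arbitrary gains.

The proof of Theorem~\ref{thm:gather} uses no perimeter, so it is not confined
to the plane. In $\mathbb{R}^d$, let $m_i$ be the point nearest to the origin
in the convex hull of the bearings of agent $i$, with $m_i=0$ if there are no
bearings. It is the unique point of that hull satisfying
\begin{equation}\label{eq:proj}
\ip{u_{ij}}{m_i}\ge\|m_i\|^2\qquad\text{for every bearing }u_{ij}.
\end{equation}
In the plane we have $2m_i=u_i^++u_i^-$. Indeed, if $\alpha_i<\pi$, then
Fact~\ref{fact} says that $(u_i^++u_i^-)/2$ satisfies \eqref{eq:proj}.
Otherwise there are no bearings or their hull contains the origin. Thus
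\begin{equation}\label{eq:dynd}
\dot P_i=2v_0\,m_i
\end{equation}
extends \eqref{eq:dyn} to $\mathbb{R}^d$, with motions and $S$ defined as
before. The nearest point is the common descent direction familiar from
multicriteria optimization \cite{FS}. For a related unit-speed rule in
$\mathbb{R}^3$, see the Move-on-Angle-Minimizer strategy of \cite{Braun}.

\begin{stheorem}
For all $N,d\ge2$ there is $\delta>0$ with the following property. In every
motion of \eqref{eq:dynd} in $\mathbb{R}^d$ with a connected initial visibility
graph, initial neighbors never move apart, and the agents have gathered by time
$S(0)/(2v_0\delta^2)$.
\end{stheorem}

\begin{proof}
With \eqref{eq:proj} in place of Fact~\ref{fact}, the proof of
Theorem~\ref{thm:conn} gives the first claim and
$\dot\Delta_{ij}\le-2v_0\|m_i\|^2$ for initial edges of positive length. Choose
$\delta$ so small that, for a unit vector $u$, the band
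$\{e:|\ip{e}{u}|<\delta\}$ covers less than a fraction $1/N^2$ of the unit
sphere. At any time there is then a unit vector $e$ with
$|\ip{e}{u}|\ge\delta$ for all bearings $u$ of all agents.

Let $Q$ be an occupied point minimizing $\ip{e}{\cdot}$. If $S>0$, some
$\{i,j\}\in E$ has $P_i=Q\ne P_j$. Every bearing $u$ of $i$ has
$\ip{e}{u}\ge\delta$, so $\|m_i\|\ge\ip{e}{m_i}\ge\delta$. Hence
$\dot S\le-2v_0\delta^2$.
\end{proof}

\section{Concluding remarks}

For the rule of Bellaiche and Bruckstein, preservation of neighbors and
finite-time gathering from a connected configuration both follow from the
single estimate \eqref{eq:edge}. Since the Lyapunov function is a sum over a
fixed tree, collisions, new visibility edges and changes of the convex hull
need no separate treatment. The perimeter is used only to improve the time
bound, and there too the original constant has a short derivation.

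\begin{center}
{\bf Appendix 1: Proof of Lemma \ref{lem:cos}}
\end{center}

As in \cite{BB}, we exchange pairs of angles using the identity
\[
\cos x+\cos y=2\cos\frac{x+y}{2}\,\cos\frac{x-y}{2}.
\]

\begin{fact}\label{fact:jensen}
If no two of the nonnegative numbers $y_1,\ldots,y_r$ add up to more than
$\pi$, and $\bar y$ is their mean, then $\sum_k\cos y_k\le r\cos\bar y$.
\end{fact}

\begin{proof}
The case $r=1$ is trivial. Otherwise replace each of the two largest numbers by
their average. By the identity, this does not decrease the sum of the cosines.
All the numbers now lie in $[0,\pi/2]$, where the cosine is concave, and
Jensen's inequality applies.
\end{proof}

To prove the lemma, let $x_1\ge x_2$ be the two largest entries. If
$x_1+x_2\le\pi$, Fact~\ref{fact:jensen} gives the bound $n\cos(2\pi/n)$.

If $x_1+x_2>\pi$, replace $(x_1,x_2)$ by $(\pi,\,x_1+x_2-\pi)$. In the identity
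the first cosine factor is negative and unchanged. The second does not
increase, because the difference of the pair goes from $x_1-x_2$ up to
$2\pi-x_1-x_2<\pi$. So the sum of the cosines does not decrease. The first
entry now contributes $-1$, and the other $n-1$ entries add up to $\pi$.
Fact~\ref{fact:jensen} gives the bound $(n-1)\cos\frac{\pi}{n-1}-1$. \qed

We have not needed to know which term of $M_n$ is larger, but the breakpoint
found in \cite{BB} is easily checked. For $n\ge10$ the first term is at least
$n-2\pi^2/n>n-2$, while the second is at most $n-2$. Evaluating the remaining
cases shows that the maximum is the second term for $n\le6$ and the first for
$n\ge7$.

\begin{center}
{\bf Appendix 2: Remarks on the notion of motion}
\end{center}

\emph{The tie must be broken.} Place four agents on a line at $-V/2$, $0$, $V$
and $3V/2$, so that the visibility graph is a path. Let the left two approach
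each other, each at speed $2v_0$, and stop when they meet. Let the right two do
the same. This path satisfies \eqref{eq:dyn} at all times except $t=0$ and the
instant of collision, and the agents never gather. Our convention excludes it.

\emph{Motions exist.} Regard coincident agents as one agent. Let $G$ be the
current visibility graph, and let every agent apply the rule to its
$G$-neighbors, whatever their distance. The velocities $2v_0m_i$ are bounded.
They are continuous in the positions as long as no two $G$-neighbors coincide,
because the nearest point of a convex hull depends continuously on the points
spanning it. Peano's theorem therefore gives a solution, and the computation in
Theorem~\ref{thm:conn} shows that no edge of $G$ grows along it.

This solution satisfies \eqref{eq:dyn} until two agents collide or a new pair
comes within range. At that instant the positions have limits, since speeds are
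bounded, and we restart from them. Each restart follows a merger or a new edge,
and neither is ever undone. So there are finitely many restarts, and the motion
is defined for all $t\ge0$. The same construction works for \eqref{eq:dynd} in
$\mathbb{R}^d$.

\end{document}
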